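# Induction Depth versus Polynomial Degree in Barrier Certificates for Stochastic Dynamical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interpolation and $k$-induction let a failed search for a barrier certificate continue with more functions and a longer look-ahead, in place of a higher polynomial degree. We ask whether a fixed degree can approach the exact failure probability in this way, and we prove opposite answers for different classes of systems.

First, we consider nonlinear polynomial drifts whose leading form has a Jacobian determinant that is not identically zero, with nondegenerate additive Gaussian noise and compact semi-algebraic sets. For every $d$ we construct a second system that has the same conditional moments up to degree $d$ *at every horizon*, but whose failure probability is larger by at least $c/\sqrt d$. Hence every sound rule based on these moments, with any number of functions and any depth, is matched by one classical certificate of degree $O(d)$. The constants depend on the system and the sets.

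Second, we show that sums of multi-step expectations of *affine* functions approach the exact failure probability for two classes on compact state spaces. One consists of almost every random perturbation, in an explicit model, of a system with a smooth transition density. The other consists of almost every stable, invertible polynomial system with diagonal linear part and multiplicative noise that meets a dominance condition.

## 1. Introduction

A stochastic barrier certificate is a nonnegative function that is at least one on the unsafe states and does not grow in expectation. Its initial value bounds the probability of failure [2]. Such functions are usually sought among polynomials of a chosen degree, and the cost of the search rises quickly with that degree.

Oumer, Murali and Zamani [1], building on [3], proposed to keep the degree and relax the proof rule. Their certificates use several functions, linked by conditional expectations over one or more steps. They observed that interpolation and $k$-induction can be combined in many ways, and left open which combinations give simpler templates or better bounds. Behind this lies a basic question: *with unlimited functions and unlimited depth, must the degree ever be raised?*

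For affine dynamics with additive noise, all expectations remain in the template, so the question is a classical moment problem. For nonlinear dynamics, the $k$-step expectations of a fixed template typically span an infinite-dimensional space and involve noise moments of every order. Matching finitely many moments then proves nothing. The answer depends on the closure of this space, which is the object we study.

**Contributions.**

1. For generic nonlinear polynomial drifts with nondegenerate additive Gaussian noise and regular sets, the best bound obtainable from all multi-step expectations of degree $d$ has error $\Theta(d^{-1/2})$ (Theorem 1). All combinations of interpolation and $k$-induction together save at most a system-dependent constant factor in degree.
2. For any system with a smooth transition density on a cube, an arbitrarily small random perturbation almost surely makes affine functions complete for regular sets. The expected error decays polynomially in the depth (Theorem 2).
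3. Affine functions are also complete for almost every coefficient vector in a class of stable, invertible polynomial systems with multiplicative noise (Theorem 3).

**Related works.** The advantages of several low-degree functions are shown through examples and experiments in [1, 3] and, for time-varying certificates, in [4]. The closest converse theorems are those of Xue and Ong [5] and Xue [6] for reach-avoid properties. They use semicontinuous functions or polynomials of unrestricted degree. The authors of [7] give particular systems with no polynomial certificate of almost sure reachability. To our knowledge, no earlier result treats a fixed degree with unbounded depth in the sense studied here. Latticed $k$-induction [8] takes pointwise minima between steps and lies outside our class of rules.

We use several existing ideas. The sums in Section 4 are a stochastic form of the non-monotonic Lyapunov functions of Ahmadi and Parrilo [9]. Theorem 1 is related to the Chebyshev–Markov–Stieltjes inequalities [10] and to Berg's theorem that the cube of a Gaussian variable is not determined by its moments [11]. Its upper bound is a standard mollification argument [12]. The new part is the lower bound over all horizons. Theorem 2 combines Gaussian tridiagonalization [13] with approximation by random features [14]. Theorem 3 adapts Poincaré linearization [15].

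**Organization.** Section 2 fixes the setting. Sections 3 and 4 prove the negative and positive results, and Section 5 gives examples. Appendix A proves a smoothing lemma.

## 2. Preliminaries

We write $V_d$ for the real polynomials of degree at most $d$ in $n$ variables. For a polynomial $g$, let
$$M(g,R)=\max\{|g(z)|:z\in\mathbb C^n,\ |z|\le R\}.$$
If $g\in V_d$ and $s\ge1$, then $M(g,sR)\le s^dM(g,R)$. The positive constants $c,C$ may change from line to line.

We use the following standard facts [16, 17], where psh means plurisubharmonic.

* **(F1)** If a family of psh functions is locally uniformly bounded above, the upper regularization of its supremum is psh. A decreasing limit of psh functions on $\mathbb C^n$ is psh or identically $-\infty$. Two psh functions that agree almost everywhere are equal.
* **(F2)** Let $u$ be subharmonic on $\mathbb C$ with $u(t)\le C(1+|t|^2)$. If $u\le b$ on the sides of a sector of opening less than $\pi/2$, then $u\le b$ in the sector. If $u$ is bounded above on $\mathbb C$, it is constant.

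### 2.1. Stochastic Dynamical Systems

A system is a Markov kernel $P$ on a closed set $\mathcal Y\subseteq\mathbb R^n$. Equivalently, it is a measurable recursion driven by i.i.d. noise. We write
$$P^kB(x)=\mathbb E[B(x(k))\mid x(0)=x].$$

We are given nonempty compact sets $\mathcal X_0,\mathcal X_u\subseteq\mathcal X\subseteq\mathcal Y$. Let $S=\mathcal X\setminus\mathcal X_u$, and let $\tau$ be the first time $t\ge0$ with $x(t)\notin S$. The failure probability $p$ is defined by
$$h(x)=\mathbb P_x\{\tau<\infty,\ x(\tau)\in\mathcal X_u\},\qquad p=\sup_{\mathcal X_0}h.$$
Thus $h=1$ on $\mathcal X_u$, $h=0$ outside $\mathcal X$, and $h=Ph$ on $S$.

**Assumption 1 (Regular sets).** The sets $\mathcal X$ and $\mathcal X_u$ are semi-algebraic, $\mathcal X_u$ has nonempty interior, $\mathcal X\subset\operatorname{int}\mathcal Y$, and $\mathcal X_0\subset\operatorname{int}S$.

### 2.2. Barrier Certificates

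**Definition 1 (Barrier certificate).** A function $B$ is a barrier certificate if
$$B\ge0\text{ on }\mathcal Y,\qquad B\ge1\text{ on }\mathcal X_u,\qquad PB\le B\text{ on }S.$$
Its *value* is $\sup_{\mathcal X_0}B$. We denote by $\gamma_d$ the infimum of the values of certificates in $V_d$.

Optional stopping gives $h\le B$, so $p\le\gamma_d$. As in the sum-of-squares programs of [1], expectations refer to the unstopped dynamics. Nonnegativity is therefore required on all of $\mathcal Y$, as in [4].

**Lemma 1 (Smooth certificates).** Let Assumption 1 hold. Suppose that, for some $L$:

* $P$ has a transition density bounded by $L$;
* $Pu$ is $L$-Lipschitz on $\mathcal X$ whenever $|u|\le1$;
* $P(x,\mathcal Y\setminus\mathcal X)\ge1/L$ for $x\in\mathcal X$.

Then there is $C$, depending only on $L$ and the sets, such that for every $R\ge C$ some smooth $G:\mathbb R^n\to\mathbb R$ satisfies
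$$G\ge h+\tfrac1R\text{ on }\mathcal Y,\qquad G-PG\ge\tfrac2R\text{ on }S,\qquad G\le p+\tfrac CR\text{ on }\mathcal X_0.$$
Moreover, for every $j\ge0$, all derivatives of $G$ of order $j$ along unit directions are bounded by $CR^j$.

The proof is in Appendix A.

## 3. Limits of Interpolation and $k$-Induction under Gaussian Noise

### 3.1. Rules of Degree $d$

To treat all combinations at once, we describe a rule by the information it uses.

**Definition 2 (Twins and rules).** A system $\tilde P$ is a *$d$-twin* of $P$ if
$$\tilde P^kB=P^kB\quad\text{on }\mathcal Y,\qquad\text{for all }k\ge1\text{ and }B\in V_d.$$
Let $p_d$ be the supremum of the failure probabilities of the $d$-twins of $P$. A *sound rule of degree $d$* derives an upper bound on the failure probability from the sets and the maps $P^k|_{V_d}$, $k\ge1$, and is correct for every system.

Such a rule cannot distinguish twins, so it cannot prove a bound below $p_d$. The class contains the interpolation-inspired, $k$-inductive and combined conditions of [1], with nonnegativity imposed on $\mathcal Y$ and any valid formula for the bound. It also allows infinitely many functions, coefficients of either sign, and state-dependent choices among inequalities.

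**Assumption 2.** We have $\mathcal Y=\mathbb R^n$ and $x(t+1)=f(x(t))+w(t)$, where $w(t)\sim\mathcal N(0,\Sigma)$ and $\Sigma\succ0$. The map $f$ is polynomial of degree $m\ge2$, and its homogeneous part $F$ of degree $m$ satisfies $\det DF\not\equiv0$.

The last condition excludes only a proper algebraic subset of the drifts of degree $m$.

**Theorem 1 (Depth saves at most a constant factor).** Under Assumptions 1 and 2, there are $c,C>0$, depending on the system and the sets, such that for every $d\ge1$,
$$p+\frac c{\sqrt d}\ \le\ p_d\ \le\ \gamma_d\ \le\ p+\frac C{\sqrt d}.$$
The lower bound is witnessed by a twin whose transition density lies between $1/2$ and $3/2$ times that of $P$.

In particular, $\gamma_{\kappa d}<p_d$ for every $d$ and every integer $\kappa>C^2/c^2$. So one classical certificate of degree $\kappa d$ outperforms every sound rule of degree $d$.

After a linear change of coordinates, we take $\Sigma=I$. Put $Qu(y)=\mathbb E\,u(y+w)$, so that $Pu=(Qu)\circ f$. On polynomials, $Q$ preserves degree and has inverse $Q^{-1}u(y)=\mathbb E\,u(y+iw)$. Define
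$$\mathcal L_D=V_D+P^3\,\mathbb R[x],\qquad \|u\|=\int_{\mathbb R^n}|u(y)|e^{-|y|^2}dy.$$
Since $P$ multiplies degrees by at most $m$,
$$P^kV_d\subseteq\mathcal L_{m^2d}\qquad\text{for all }k\ge0.\tag{1}$$

### 3.2. A Growth Bound for All Horizons

The space $\mathcal L_D$ contains polynomials of arbitrarily high degree. The next result bounds their complex growth in terms of $D$ alone.

**Proposition 1.** There is $A$, depending only on $f$, such that for every integer $D\ge1$ and every $W\in\mathcal L_D$ with $\|W\|\le1$,
$$|W(z)|\le e^{A(D+|z|^2)}\qquad\text{for all }z\in\mathbb C^n.$$

The reason is a symmetry at large scales. There the noise is negligible, and three steps of the dynamics resemble $F\circ F\circ F$, which is invariant under multiplication by $m^3$-th roots of unity. A bound on real rays therefore spreads to enough complex rays to apply (F2). The following lemma controls cancellation between the two summands of $\mathcal L_D$.

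**Lemma 2.** There are $c_1,R_1>0$, depending only on $f$, with the following property. Let $W=v+g\circ f$, where $v\in V_D$ and $g$ is a polynomial. Let $g^\sharp$ be the sum of the homogeneous parts $g_j$ of $g$ with $j>D/m$. Then
$$M(g^\sharp,c_1R^m)\le M(W,R)\qquad\text{for }R\ge R_1.$$

*Proof.* Choose $\theta$ with $|\theta|<1$ and $\det DF(\theta)\ne0$. The map $(s,\eta)\mapsto s^mf(\eta/s)$ is polynomial and equals $F(\eta)$ at $s=0$. The implicit function theorem gives a holomorphic solution $\eta(s,y)$ of $s^mf(\eta/s)=y$ with $|\eta|\le1$, for $|s|\le1/R_1$ and $y$ in a complex ball $Y$ around $F(\theta)$.

Put $z(t)=t\,\eta(1/t,y)$ for $|t|\ge R_1$. Then $|z(t)|\le|t|$ and $f(z(t))=t^my$, so
$$W(z(t))=v(z(t))+\sum_jg_j(y)t^{mj}.$$
Since $v(z(t))=O(|t|^D)$, its Laurent series has no powers above $D$. Cauchy's estimate gives $|g_j(y)|\le M(W,R)R^{-mj}$ for $mj>D$ and $y\in Y$.

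A polynomial of degree $j$ bounded by one on $Y$ is bounded by $C^j$ on the unit ball. Hence $M(g_j,\rho)\le M(W,R)(C\rho/R^m)^j$. Take $c_1=1/(2C)$ and sum over $j>D/m$. ∎

*Proof of Proposition 1.*

**Step 1: Rescaling.** Suppose the claim fails. For each integer $\nu\ge1$, choose $D$ and $W$ that violate it with $A=\nu^3$. We suppress the index $\nu$, and all limits are as $\nu\to\infty$. Define $R$ by
$$\nu R^2=\max_{z\in\mathbb C^n}\big(\log|W(z)|-\nu|z|^2\big),$$
and let $z_*$ attain the maximum. Then $R^2>\nu^2D$. With $r^2=R^2+|z_*|^2$ and $N=\nu r^2$, we have
$$|W(rz)|\le e^{N(1+|z|^2)},\qquad M(W,r)\ge e^N,\tag{2}$$
$$r\to\infty,\qquad N\le r^3,\qquad r^2/N\to0,\qquad D/N\to0.\tag{3}$$

**Step 2: Envelopes.** Consider sequences of polynomials $g$ and scales $\rho\to\infty$. Call $g$ *tame at scale $\rho$* if $|g(\rho z)|\le e^{CN(1+|z|^2)}$ for all $z$ and all large $\nu$, with $C$ independent of $\nu$. Define
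$$[g]_\rho(z)=\lim_{\varepsilon\downarrow0}\ \limsup_{\nu\to\infty}\ \frac1N\log\sup_{|\zeta-z|\le\varepsilon}|g(\rho\zeta)|.$$
This is the decreasing limit of the regularized tail suprema of $N^{-1}\log|g(\rho\,\cdot)|$. For tame $g$ it is therefore psh or identically $-\infty$, by (F1). It has three properties.

(a) We have $[g\pm g']_\rho\le\max([g]_\rho,[g']_\rho)$. This is immediate.

(b) If $g$ is tame at a scale $\rho\ge r^2$, then so are $Q^{\pm1}g$, and $[Q^{\pm1}g]_\rho=[g]_\rho$.

Indeed, $N/\rho^2\to0$ by (3). For large $\nu$, both $|g(\rho z+w)|$ and $|g(\rho z+iw)|$ are thus at most $e^{CN(1+|z|^2)+|w|^2/8}$. Taking expectations proves tameness. The event $|w|>\varepsilon\rho$ contributes at most $Ce^{CN(1+|z|^2)-\varepsilon^2\rho^2/8}$, whose logarithm divided by $N$ tends to $-\infty$. On the complementary event, $z$ moves by at most $\varepsilon$. So $[Q^{\pm1}g]_\rho\le[g]_\rho$, and applying this to the inverse operator gives equality.

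(c) If $\det DF(z)\neq0$, then $[g\circ f]_\rho(z)=[g]_{\rho^m}(F(z))$.

Indeed, the holomorphic maps $\rho^{-m}f(\rho\,\cdot)$ converge locally uniformly to $F$. For large $\nu$, the image of a small ball around $z$ lies in a small ball around $F(z)$. By the inverse function theorem, it also contains a fixed ball around $F(z)$.

**Step 3: Rotational symmetry.** Let $r_j=r^{m^j}$ and $W_0=W$. We construct $W_j\in V_D+P^{3-j}\mathbb R[x]$, tame at scale $r_j$, for $j\le3$.

Given $W_j$ with $j\le2$, write $W_j=v+g\circ f$, where $v\in V_D$ and $g=QP^{2-j}u$. Apply Lemma 2 at radius $r_js$, with $s=\max\{1,(|z|/c_1)^{1/m}\}$. This shows that $g^\sharp$ is tame at scale $r_{j+1}$. By (b), so is
$$W_{j+1}:=Q^{-1}g^\sharp=P^{2-j}u-Q^{-1}(g-g^\sharp)\in V_D+P^{2-j}\mathbb R[x].$$

The polynomial $v_j:=W_j-g^\sharp\circ f$ lies in $V_D$. Tameness of $W_j$ and $g^\sharp$ gives $M(v_j,r_j)\le e^{bN}$, with one constant $b\ge0$ for $j=0,1,2$. Since $D/N\to0$, it follows that $[v_j]_{r_j}\le b$ on all of $\mathbb C^n$.

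Put $\psi_j=\max(b,[W_j]_{r_j})$. Properties (a)–(c) give $\psi_j=\psi_{j+1}\circ F$ wherever $\det DF\ne0$. Both sides are psh, so the identity holds everywhere. Thus $\psi_0=\psi_3\circ F\circ F\circ F$, and
$$\psi_0(\omega z)=\psi_0(z)\qquad\text{whenever }\omega^{m^3}=1.\tag{4}$$

**Step 4: Real points.** We claim that $[W]_r\le0$ on $\mathbb R^n$. Fix a cube $I=[-s,s]^n$ with $s\ge1$. By (2) and Cauchy's estimates at radius $4s\sqrt n$, a Taylor polynomial $q$ of $W(r\,\cdot)$ of degree at most $C_sN$ has error at most one on the complex ball of radius $2s\sqrt n$. Since $\|W\|\le1$,
$$\int_I|q|\le e^{ns^2r^2}+(2s)^n=e^{o(N)}.$$

Expand $q$ in the tensor Legendre polynomials of $I$. There are polynomially many terms in $N$, and their coefficients are uniformly at most $e^{o(N)}$. The Legendre polynomial of degree $j$ is bounded by $(1+3\sqrt\varepsilon)^j$ within distance $\varepsilon\le1$ of $[-1,1]$. Hence
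$$|W(rz)|\le e^{3C_s\sqrt\varepsilon N+o(N)}$$
within distance $\varepsilon$ of $I$. Letting $\varepsilon\downarrow0$ proves the claim.

**Step 5: Contradiction.** Let $\theta$ be a real unit vector. The function $t\mapsto[W]_r(t\theta)$ is subharmonic or identically $-\infty$, and it is at most $1+|t|^2$. By Step 4 and (4), it is at most $b$ on $m^3\ge8$ equally spaced rays. By (F2) it is constant, and so it is at most zero.

By compactness, for large $\nu$ we have $|W(rt\theta)|\le e^{N/2}$ for all $|t|\le6$ and all real unit vectors $\theta$. The degree-$j$ homogeneous part of $W(r\,\cdot)$ is therefore bounded by $6^{-j}e^{N/2}$ on the real unit sphere.

A form of degree $j$ bounded by one on that sphere is bounded by $(j+1)2^{j/2}\le3^j$ on the complex unit ball. To see this for $n\ge2$, restrict it to a real plane whose complexification contains the given point. There it equals $\sum_lc_l(z_1+iz_2)^l(z_1-iz_2)^{j-l}$, where the $c_l$ are Fourier coefficients on the unit circle and so $|c_l|\le1$. The case $n=1$ is trivial.

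Summing over $j$ gives $M(W,r)\le2e^{N/2}$, which contradicts (2). ∎

### 3.3. Construction of the Twin

**Lemma 3.** There is $c>0$ such that $\|h-W\|\ge c/\sqrt D$ for all $D\ge1$ and $W\in\mathcal L_D$.

*Proof.* We may assume $\|h-W\|\le1$. Then the bound of Proposition 1 holds for $W$ with a larger $A$.

The function $Ph$ is smooth, and on $\mathcal X$ it is bounded away from $0$ and $1$. Fix $y'\in\mathbb R^{n-1}$ such that the line $t\mapsto(t,y')$ meets the interior of $\mathcal X_u$. By semi-algebraicity, finitely many points $t_l$ divide this line into intervals on each of which $h$ equals $0$, $1$ or $Ph$. Both $0$ and $1$ occur. Hence one of the jumps $J_l$ at these points is nonzero, say $J_0$.

In the rest of this argument, constants may depend on $y'$ but not on $D$ or $W$. Enlarge $A$ so that $|W(t_0+s,y')|\le e^{A(D+|s|^2)}$ for $s\in\mathbb C$. Choose $a\ge A+2$ with
$$\sum_{l\ne0}|J_l|e^{-a(t_l-t_0)^2}\le|J_0|/2,$$
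and put $\phi(t)=e^{-a(t-t_0)^2+i\xi(t-t_0)}$. Two integrations by parts give, for large $\xi$,
$$\Big|\int h(t,y')\phi(t)\,dt\Big|=\frac1\xi\Big|\sum_lJ_l\phi(t_l)\Big|+O(\xi^{-2})\ge\frac{|J_0|}{4\xi}.$$
Moving the contour to $\operatorname{Im}t=\sqrt D$ gives
$$\Big|\int W(t,y')\phi(t)\,dt\Big|\le Ce^{(2A+a)D-\xi\sqrt D}.$$
Take $\xi$ to be a sufficiently large constant multiple of $\sqrt D$. Since $|\phi(t)|\le Ce^{-t^2}$ on $\mathbb R$, we obtain
$$\int|h-W|(t,y')\,e^{-t^2}dt\ge\frac{c(y')}{\sqrt D},\qquad c(y')>0.$$

This finishes the case $n=1$. Otherwise, the admissible $y'$ form a bounded set of positive measure. For some $j$, those with $c(y')\ge1/j$ have positive outer measure. Integrating over $y'$ completes the proof. ∎

*Proof of Theorem 1.* Let $D=m^2d$. By Lemma 3 and the Hahn–Banach theorem, there is a Borel function $\sigma$ with $|\sigma|\le1$ such that
$$\int W\sigma e^{-|y|^2}dy=0\quad(W\in\mathcal L_D),\qquad \Delta:=\int h\sigma e^{-|y|^2}dy\ge\frac c{\sqrt D}.$$
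Let $\chi(x)=\frac12(2\pi)^{-n/2}e^{-|f(x)|^2}$, and define
$$\tilde P(x,dy)=P(x,dy)+\chi(x)\sigma(y)e^{-|y|^2}dy.$$
Since $|y-f(x)|^2/2\le|y|^2+|f(x)|^2$, the added density is at most half the Gaussian density in absolute value. It has integral zero because $1\in\mathcal L_D$. Thus $\tilde P$ is a Markov kernel with the stated density bounds, and all its multi-step moments exist.

We have $\tilde P=P$ on $\mathcal L_D$. By (1) and induction,
$$\tilde P^kB=\tilde P(P^{k-1}B)=P^kB\qquad(B\in V_d).$$
So $\tilde P$ is a $d$-twin.

On $S$ we have $\tilde Ph=h+\Delta\chi$. Under $\tilde P$, the process $h(x(t\wedge\tau))$ is therefore a bounded submartingale. Also $\tau$ is almost surely finite, because the one-step probability of leaving $\mathcal X$ is bounded below. Hence the twin fails from $x\in S$ with probability at least $h(x)+\Delta\chi(x)$. As $\chi$ is bounded below on $\mathcal X_0$, the lower bound follows.

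A certificate in $V_d$ is valid for every $d$-twin, so $p_d\le\gamma_d$.

For the upper bound, it suffices to treat large even $d$, since $\gamma_d\le1$ and $\gamma_d$ is nonincreasing. Take $G$ from Lemma 1 with $R=c_0\sqrt d$. Let $B$ be its Taylor polynomial of degree $d-1$ at the origin, plus $C(R|x|)^d/d!$. Then
$$G\le B\le G+2C(R|x|)^d/d!.$$
On $\mathcal X$ we have $\mathbb E|f(x)+w|^d\le(C'\sqrt d)^d$. For small $c_0$, it follows that $B-G$ and $PB-PG$ are $O(2^{-d})$ on $\mathcal X$, and hence at most $1/R$. So $B$ is a certificate of value at most $p+C/\sqrt d$. ∎

## 4. Completeness of Affine $k$-Inductive Certificates

In the rules of [1], the first function must by itself separate $\mathcal X_0$ from $\mathcal X_u$. This already prevents completeness at a fixed degree. We remove the requirement by imposing the conditions on a sum, in the manner of [9].

**Definition 3 (Affine certificate of depth $k$).** Affine functions $B_0,\dots,B_k$ form an affine certificate of depth $k$ if
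$$W=\sum_{j=0}^kP^jB_j$$
is a barrier certificate. Let $\mathcal K_k$ be the space of all such sums, and let $\mathcal K=\bigcup_k\mathcal K_k$. Let $\beta_k$ be the infimum of the values of certificates in $\mathcal K_k$.

This is a sound rule of degree one. It is linear in $(k+1)(n+1)$ unknowns and uses only the mean trajectories $\mathbb E[x(j)\mid x(0)]$. When all $B_j$ equal $B$, the condition $PW\le W$ becomes the usual inductive condition $P^{k+1}B\le B$.

### 4.1. Randomly Perturbed Systems

Let $\mathcal Y=[-1,1]^n$, with normalized Lebesgue measure $dy$. Let $e_0=1,e_1,\dots$ be the orthonormal tensor Legendre polynomials, ordered by total degree. We use
$$\|e_i\|_{C^1}\le C(1+i)^{5/2},\qquad|\langle G,e_i\rangle|\le C\|G\|_{C^{6n}}(1+i)^{-6}.\tag{5}$$
The first bound follows from $\|e_i\|_\infty\le2^{n/2}(1+i)^{1/2}$ and Markov's inequality for derivatives. The second follows by applying the Legendre operator $3n$ times and using $1+i\le(1+\deg e_i)^n$.

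Put $a_i=(1+i)^{-4}$. With independent standard Gaussian variables $g_{ij}$, set
$$Z(x,y)=\sum_{i\ge0,\ j\ge1}a_ia_jg_{ij}\,e_i(x)e_j(y).$$
The series converges absolutely in $C^1$ almost surely. The event $\Omega_0=\{\|Z\|_{C^1}\le1/2\}$ has positive probability. For a system $P_0$ and $\delta\in(0,1]$, define
$$P(x,dy)=(1-\delta)P_0(x,dy)+\delta\,(1+Z(x,y))\,dy.\tag{6}$$
On $\Omega_0$ this is a system. At each step it follows $P_0$, except for a disturbance of probability $\delta$ whose kernel is drawn once and then fixed.

**Theorem 2 (Almost sure completeness).** Let $P_0$ have a smooth transition density on $\mathcal Y\times\mathcal Y$, let $\delta\in(0,1]$, and draw $Z$ conditionally on $\Omega_0$. Almost surely, the system (6) satisfies $\beta_k\to p$ simultaneously for all sets obeying Assumption 1. For fixed sets,
$$\mathbb E[\beta_k-p]\le Ck^{-1/(12n+2)},$$
where $C$ depends on $P_0$, $\delta$ and the sets.

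Here $p$ refers to the perturbed system. No stability is assumed, and the perturbation is drawn without reference to the sets.

*Proof.* We first work without conditioning, regarding $P$ as an integral operator. It satisfies $P1=1$.

For continuous $u$, put $\hat u=(a_j\langle u,e_j\rangle)_{j\ge1}\in\ell^2$. Suppose $u$ has mean zero. Applying (5) to the density of $P_0$, together with Cauchy–Schwarz, gives
$$\|P_0u\|_\infty\le C\|\hat u\|_2.\tag{7}$$

Choose a mean-zero affine function $u_1$ with $\|\hat u_1\|_2=1$. Obtain $u_{l+1}$ from $Pu_l$ by removing the mean and applying Gram–Schmidt, so that $\hat u_1,\dots,\hat u_{l+1}$ are orthonormal. Then $Pu_l\in\mathcal K_l$, and
$$Pu_l=(1-\delta)P_0u_l+\delta\sum_{i\ge0}a_i\xi_{il}e_i,\qquad \xi_{il}=\sum_{j\ge1}g_{ij}(\hat u_l)_j.\tag{8}$$

The $\xi_{il}$ are independent standard Gaussian variables. Indeed, $\hat u_l$ is determined by the variables $\xi_{il'}$ with $l'<l$, and it is orthogonal to the earlier vectors. Conditionally on those variables, the rows of $(g_{ij})$ remain independent standard Gaussian on the orthogonal complement of the earlier vectors. The claim follows by induction. The construction almost surely never stops, because $Pu_l$ is conditionally Gaussian with covariance of infinite rank.

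Fix $i$, and let $W=(\delta k)^{-1}\sum_{l\le k}\xi_{il}Pu_l\in\mathcal K_k$. By (8),
$$W-a_ie_i=\frac{1-\delta}{\delta k}P_0\Big(\sum_{l\le k}\xi_{il}u_l\Big)+\sum_{j\ge0}a_je_j\Big(\frac1k\sum_{l\le k}\xi_{il}\xi_{jl}-\mathbf 1_{i=j}\Big).$$
By (7) and orthonormality, the first term has supremum norm at most $Ck^{-1}(\sum_{l\le k}\xi_{il}^2)^{1/2}$. Each bracket in the second term has mean zero and variance at most $2/k$. Since $\sum_ja_j\|e_j\|_\infty<\infty$, we obtain
$$\mathbb E\operatorname{dist}_\infty(e_i,\mathcal K_k)\le\frac C{a_i\sqrt k}.$$

Consequently
$$Y_k:=\sum_i(1+i)^{-6}\operatorname{dist}_\infty(e_i,\mathcal K_k)$$
satisfies $\mathbb EY_k\le C/\sqrt k$. Conditioning on $\Omega_0$ changes only the constant. Since $Y_k$ is nonincreasing, it tends to zero almost surely.

On $\Omega_0$, the hypotheses of Lemma 1 hold with a deterministic $L$. By (5), the resulting function $G$ is within $CR^{6n}Y_k$ of $\mathcal K_k$. Every function within $1/R$ of $G$ is a certificate of value at most $p+C/R$. Choosing $R$ of order $Y_k^{-1/(6n+1)}$, and using $\beta_k\le1$ when this $R$ is too small for Lemma 1, we get
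$$\beta_k-p\le CY_k^{1/(6n+1)}.$$
The variable $Y_k$ does not depend on the sets, which gives the simultaneous convergence. Jensen's inequality gives the rate. ∎

### 4.2. Polynomial Systems with Multiplicative Noise

We next prove completeness in families with finitely many parameters, where all expectations are polynomials. Consider
$$x_i(t+1)=w_i(t)\,g_i(x(t)),\qquad g_i(x)=\lambda_ix_i+\sum_{\eta\in I_i}c_{i\eta}x^\eta.\tag{9}$$
The noise has any fixed law on a compact set $\mathcal W\subset(0,\infty)^n$. Each $I_i$ is a fixed finite set of exponents of degree at least two that includes the exponents of $x_ix_1,\dots,x_ix_n$. We write $\lambda w$ for the componentwise product and $\epsilon_i$ for the $i$-th unit exponent.

**Assumption 3.** The set $\mathcal Y=\mathcal X$ is compact and convex, has nonempty interior, and $0\in\mathcal X\setminus\mathcal X_u$. Moreover:

1. *(Stability)* $\mathcal X$ is forward invariant, $x(t)\to0$ uniformly over initial states and noise sequences, and $0<|\lambda_iw_i|<1$ on $\mathcal W$.
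2. *(Invertibility)* The map $g$ is injective on $\mathcal X$, with invertible Jacobian there.
3. *(Dominance)* Either the noise is constant, or $|(\lambda w)^\eta|<|\lambda_iw_i|$ for all $i$, $\eta\in I_i$ and $w\in\mathcal W$.

Dominance follows from stability whenever $x_i$ divides every monomial of $g_i$. This covers all scalar systems and systems of Lotka–Volterra form.

**Theorem 3 (Completeness for polynomial systems).** There is a Lebesgue-null set of coefficient vectors $(\lambda,c)$ outside which the system (9) satisfies $\beta_k\to p$ for all compact sets for which Assumption 3 holds.

*Proof.* Let $\mu_\alpha=\mathbb E(\lambda w)^\alpha$. These are positive multiples of distinct monomials in $\lambda$, so they are pairwise distinct outside a null set. Let $\Lambda x^\alpha=\mu_\alpha x^\alpha$. Let $A_\rho$ be the Banach algebra of power series with norm $\|u\|_\rho=\sum_\alpha|u_\alpha|\rho^{|\alpha|}$.

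**Step 1: Diagonalization near the origin.** We construct an invertible operator $\Psi$ on power series such that $\Psi x^\alpha=x^\alpha+{}$terms of higher degree and, for all small $\rho$,
$$P\Psi=\Psi\Lambda,\qquad\|\Psi^{\pm1}u\|_\rho\le\|u\|_{2\rho}.\tag{10}$$

Suppose first that the noise is constant. Poincaré's theorem [15] states that an invertible analytic germ with nonresonant multipliers inside the unit disc is analytically conjugate to its linear part. Distinctness of the $\mu_\alpha$ gives nonresonance. We take $\Psi$ to be composition with the conjugacy tangent to the identity.

Otherwise, let $\phi=(g_i/\lambda_i)_i$ and $Tu=u\circ\phi$, so that $P=T\Lambda$. If $x^{\alpha'}$ occurs in $Tx^\alpha$, then $\alpha'-\alpha$ is a sum of vectors $\eta-\epsilon_i$ with $\eta\in I_i$. The same holds for $T^{-1}=\sum_j(I-T)^j$. Dominance and positivity of $w$ give $\theta<1$ such that, for all these pairs,
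$$|\mu_{\alpha'}|\le\theta^{|\alpha'|-|\alpha|}|\mu_\alpha|.$$

The components of $\phi$ and of its local inverse have $A_\rho$-norm at most $\rho+C\rho^2$. Hence $T_s=\Lambda^sT\Lambda^{-s}$ satisfies
$$\|T_s^{\pm1}x^\alpha\|_\rho\le\theta^{-s|\alpha|}\|T^{\pm1}x^\alpha\|_{\theta^s\rho}\le\big(\rho(1+C\theta^s\rho)\big)^{|\alpha|}.$$
Take $\rho$ so small that $\prod_s(1+2C\theta^s\rho)\le2$. Then
$$\Psi_t=T_0\cdots T_{t-1}=P^t\Lambda^{-t}$$
and its inverse obey the bound in (10). They converge coefficientwise, since $T_s=I+O(\theta^s)$ up to any fixed degree. Passing to the limit in $P\Psi_t=\Psi_{t+1}\Lambda$ proves (10).

**Step 2: Every mode appears in a coordinate.** Let $b_\alpha(\eta)$ be the coefficient of $x^\alpha$ in $\Psi^{-1}x^\eta$. Let $P_{\eta'\eta}$ be the coefficient of $x^{\eta'}$ in $Px^\eta$. For $|\eta|\ge|\alpha|$ we have $b_\alpha(\eta)=\mathbf 1_{\alpha=\eta}$. For $|\eta|<|\alpha|$, (10) gives
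$$(\mu_\alpha-\mu_\eta)\,b_\alpha(\eta)=\sum_{|\eta'|>|\eta|}P_{\eta'\eta}\,b_\alpha(\eta').$$
This recursion defines $b_\alpha(\eta)$ as a rational function of $(\lambda,c)$, whether or not the system is stable.

Fix $\alpha$, set all $c_{i\eta}=1$, and take all $\lambda_i$ equal and large. Then every factor $\mu_\alpha-\mu_\eta$ above is positive and every $P_{\eta'\eta}$ is nonnegative. Also $P_{\eta+\epsilon_j,\eta}>0$ for $\eta\ne0$. Downward induction gives $b_\alpha(\epsilon_i)>0$ whenever $\alpha_i\ge1$.

These countably many rational functions are therefore nonzero. We add their zero sets to the exceptional null set.

**Step 3: Local density.** Let $\ell$ be a continuous functional on $A_\rho$ that vanishes on $\mathcal K$. By (10), for all $t\ge0$,
$$0=\ell(P^tx_i)=\sum_\alpha b_\alpha(\epsilon_i)\,\ell(\Psi x^\alpha)\,\mu_\alpha^t,$$
and the coefficients of the $\mu_\alpha^t$ are absolutely summable. They define a finite signed measure on $[-1,1]$ with all moments zero, so the measure is zero.

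The $\mu_\alpha$ are distinct and $1\in\mathcal K$, so Step 2 gives $\ell(\Psi x^\alpha)=0$ for every $\alpha$. By (10), every polynomial is a convergent series in the $\Psi x^\alpha$. Thus $\ell$ vanishes on polynomials. By Hahn–Banach, all polynomials lie in the $A_\rho$-closure of $\mathcal K$.

**Step 4: Global density.** Choose $t$ so that $x(t)\in(-\rho/2,\rho/2)^n$ for all initial states and noise sequences. Then $P^t:A_\rho\to C^2(\mathcal X)$ is bounded. Since $P\mathcal K\subseteq\mathcal K$, the $C^2$-closure of $\mathcal K$ contains $P^t\mathbb R[x]$.

Because $Px^\alpha=\mathbb E[w^\alpha]g^\alpha$, the space $P\mathbb R[x]$ consists of all polynomials in $g$. By invertibility, $g$ is a diffeomorphism near $\mathcal X$, so this space approximates every smooth function in $C^2(\mathcal X)$. As $P$ is bounded in that norm, induction gives the same property for $P^t\mathbb R[x]$, and hence for $\mathcal K$.

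**Step 5: Certificates.** Choose a smooth $\chi:\mathbb R^n\to[0,1]$ that equals one exactly on $\mathcal X_u$ and vanishes near the origin. Set
$$h_j(x)=1-\mathbb E_x\prod_{t\ge0}\big(1-\chi(x(t))^j\big).$$
By stability, all factors after a fixed time equal one, so $h_j$ is smooth. It equals one on $\mathcal X_u$, and $h_j=\chi^j+(1-\chi^j)Ph_j\ge Ph_j$. Also $h_j\downarrow h$, so compactness gives $\max_{\mathcal X_0}h_j\downarrow p$.

The dynamics is uniformly Lipschitz, fixes the origin, and contracts on a neighborhood of it that all trajectories enter by a fixed time. Hence $\mathbb E_x|x(t_0)|^2\le|x|^2/2$ for some $t_0$. For $\varepsilon>0$, let
$$H=h_j+\varepsilon+\varepsilon\sum_{t<t_0}\mathbb E_x|x(t)|^2.$$
Then $H-PH\ge\varepsilon|x|^2/2$.

Approximate $H$ in $C^2$ by $W\in\mathcal K$. Correct $W$ by an affine function so that $W-H$ and its gradient vanish at the origin. By convexity, we can obtain $|W-H|\le\delta|x|^2$ for any $\delta>0$, and then $|PW-PH|\le C\delta|x|^2$. For small $\delta$, $W$ is a certificate of value at most $\max_{\mathcal X_0}h_j+C\varepsilon$. Let $j\to\infty$ and $\varepsilon\to0$. ∎

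## 5. Case Studies

### 5.1. Lotka–Volterra Model

Write $(x_1,x_2)$ for the prey and predator populations in the model of [1]. With the parameters of that paper, its leading form is
$$F=T(-\theta x_1^2-\phi x_1x_2,\ \delta x_1x_2),\qquad\det DF=-2T^2\theta\delta x_1^2.$$
Its boxes satisfy Assumption 1. The model in [1] has a single noise source. If the two coordinates are given independent Gaussian noises, Theorem 1 applies, and no sound rule of fixed degree reaches the exact failure probability.

### 5.2. One Drift with Two Noise Models

Let $g(x)=\lambda x-cx^2$ with $0<2c<\lambda<0.9$. Take $\mathcal X=[0,1]$ and sets satisfying Assumption 1 in $\mathbb R$.

For $x'=g(x)+w$ with Gaussian $w$ of positive variance, every fixed degree leaves a positive gap, by Theorem 1. For $x'=w\,g(x)$ with $w\in[0.9,1.1]$, Assumption 3 holds. Affine functions then close the gap for almost every $(\lambda,c)$, by Theorem 3.

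### 5.3. Gaussian Noise Alone Does Not Force a Gap

Consider $x'=x+w$, $z'=xz$, with $w\sim\mathcal N(0,1)$. This system violates both nondegeneracy conditions of Assumption 2. Here $P^kz=z\,q_k(x)$, where $q_0=1$ and $q_{k+1}=x\,Qq_k$. So $q_k$ is monic of degree $k$.

In any $2$-twin, $z'$ has conditional variance zero, and thus $z'=xz$. When $xz\ne0$, the identities $\tilde P(P^kz)=P^{k+1}z$ determine every moment of $x'$, and therefore its law. Hence $p_2=p$ whenever $\mathcal X_0$ avoids the axes.

## 6. Conclusion

For generic nonlinear polynomial drifts with nondegenerate Gaussian noise, interpolation and $k$-induction are worth at most a constant factor in degree, however they are combined. For the two classes on compact state spaces treated in Section 4, depth replaces degree entirely.

The constant in Theorem 1 depends on the system and may be large, so the theorem is consistent with the gains observed at low degree in [1, 4]. It does not cover expectations of products of states at different future times, or expectations of the stopped process. Theorems 2 and 3 concern expressive power and make no claim about running time or numerical conditioning. Degenerate Gaussian noise in general, and polynomial systems with bounded additive noise and no random perturbation, are left open.

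## Appendix A. Proof of Lemma 1

The set $\Gamma=\partial\mathcal X\cup\partial\mathcal X_u$ is compact and semi-algebraic, of dimension at most $n-1$. Its $t$-neighborhood therefore has volume $O(t)$ for $t\le1$ [18]. By the density bound, this neighborhood has $P(x,\cdot)$-probability at most $Ct$ for all $t>0$. So the function
$$b_R(y)=(1+R\operatorname{dist}(y,\Gamma))^{-2}$$
satisfies
$$Pb_R\le\int_0^\infty2R(1+Rt)^{-3}\,Ct\,dt\le C/R.$$

The exit assumption gives $\mathbb E_x\tau\le L$. For $\varepsilon\in[0,1]$, let $H(x)=h(x)+\varepsilon\,\mathbb E_x\tau$, extended by zero outside $\mathcal X$. Then $H=PH+\varepsilon$ on $S$. Uniformly in $\varepsilon$, the function $H$ is bounded, and it is Lipschitz on every open ball that avoids $\Gamma$.

Choose a nonnegative Schwartz function $\varphi$ of integral one whose Fourier transform is supported in the unit ball. Put $\varphi_R=R^n\varphi(R\,\cdot)$. Splitting the convolution at radius $\operatorname{dist}(y,\Gamma)$ gives
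$$|\varphi_R*H-H|\le C(R^{-1}+b_R).$$
The ratio $b_R(y+z)/b_R(y)$ lies between $(1+R|z|)^{-2}$ and $(1+R|z|)^2$. Hence $cb_R\le\varphi_R*b_R\le Cb_R$.

For a large constant $C_1$, the function $G_0=\varphi_R*(H+C_1b_R)+C_1/R$ therefore satisfies
$$H\le G_0\le H+C(R^{-1}+b_R),\qquad PG_0\le PH+C_2/R,$$
with constants independent of $\varepsilon$ and of $R\ge1$.

For $R\ge C_2+2$, take $\varepsilon=(C_2+2)/R$ and $G=G_0+1/R$. The three inequalities of the lemma follow, the last because $\mathcal X_0$ has positive distance from $\Gamma$. Finally, $G$ is uniformly bounded and its Fourier transform is supported in the ball of radius $R$. Bernstein's inequality gives the derivative bounds. ∎
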